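# The Limits of Being Lazy: Below a Sharp Ceiling, Wide Two-Layer Linear Networks Can Follow Any Forgetting Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks have been observed to forget more as their degree of feature learning $\gamma$ grows, with a best value of $\gamma$ that is stable across widths. We determine how much of this holds for all task streams, in the scalar-output two-layer linear network trained to convergence on each task. At infinite width and with two tasks, forgetting is always quasi-convex in $\gamma$. For long streams with normalized inputs and one unit-norm linear teacher, we characterize the uniform limits of forgetting curves exactly. They are all continuous functions between zero and an explicit ceiling, which rises by a factor of four from the lazy to the rich limit. Four input dimensions suffice. For Lipschitz curves, a number of tasks polynomial in the inverse accuracy is sufficient and, in the worst case, necessary. The construction extends to ReLU networks on mirrored data. Finally, for linear networks with input dimension proportional to width, any finite table of forgetting values in $[0,1/2]$, indexed by positive values of $\gamma$ and by width ratios, is approximately realized by one stream at each sufficiently large base width.

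## 1 Introduction

A network that learns tasks in sequence tends to lose what it learned first. Graldi et al. (2025) relate this *catastrophic forgetting* (CF) to a parameter $\gamma$ (their $\gamma_0$) that interpolates between lazy and rich training. They extend dynamical mean field theory (DMFT) to task streams. For a two-layer linear network and two tasks, they expand CF to second order in $\gamma$.

Their experiments show three regularities. Forgetting rises sharply beyond a transition value of $\gamma$, with an exception for very similar tasks. It correlates with the movement of the features. The best value $\gamma^\star$ transfers across widths.

Since the DMFT equations hold for arbitrary data, one might hope to derive these regularities from them. We therefore ask: *which functions $\gamma\mapsto \mathrm{CF}(\gamma)$ can a single task stream produce?* We answer this for their linear model. Laziness improves the worst case by a factor of at most four, and below the worst case the curve can have any shape. Our streams are designed, so they do not contradict the experiments. They show that a proof of the observed regularities needs assumptions beyond bounded, noiseless, jointly realizable data.

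### Contributions and Paper Structure

- In Section 4, we solve the infinite-width linear two-task problem at every $\gamma$ and show that its curve has a single valley.
- In Section 5, we characterize the curves of long, normalized, teacher-labelled streams. We bound the number of tasks required, and extend the construction to ReLU on mirrored data and to smooth activations on small inputs.
- In Section 6, we derive an exact finite-width shift of the linear network's curve when one task has size proportional to the width. We use it to prescribe forgetting jointly in $\gamma$ and width.

## 2 Related Work

**Worst-Case Forgetting.** The closest result is due to Evron et al. (2022). For linear regression, which is the case $\gamma=0$, they show that forgetting can approach its maximum. We use their normalization and two of their devices: turning the task slowly, and concentrating most tasks in one direction. Their theorem gives the left endpoint of our ceiling. Our problem is to control a continuum of different learners with one stream. Beyond fixed features, Lauditi et al. (2025) analyze transfer between two tasks at infinite width, and Schliserman et al. (2026) study convergence of sequential training in homogeneous networks.

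**Linear Networks and Scaling Limits.** Lemma 3.1 is an instance of the time-warped mirror flow of Azulay et al. (2021). Its rank-one kernel appears, for one task, in Bordelon and Pehlevan (2022). Zhang et al. (2025) study the reduction of bias-free ReLU networks to linear ones on symmetric data. Wen et al. (2026) argue that hyperparameter transfer should be analyzed with a training horizon that grows with width. In Section 6 it is the sample size that grows.

**Prescribed Curves and Ensemble Control.** Curves of prescribed shape are known for GMRES residuals (Greenbaum et al., 1996) and for risk as a function of dimension (Chen et al., 2021). Our mechanism comes from magnetic resonance, where one pulse sequence steers spins that respond at different rates (Li and Khaneja, 2006). Lemma C.3 is the Fourier synthesis of Pryor and Khaneja (2007). The new step is that a small loop of tasks acts on the network as such a pulse, at a rate that identifies $\gamma$.

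## 3 Methodology

A neuron is a pair $(a,w)\in\mathbb R\times\mathbb R^D$, initially standard Gaussian. On a task with samples $(x_i,y_i)$ and residuals $\Delta_i=y_i-f(x_i)$, mean-field gradient flow is

$$
f(x)=\frac{\mathbb E[a\,\phi(w\cdot x)]}{\gamma},\qquad
\dot a=\gamma\sum_i\Delta_i\,\phi(w\cdot x_i),\qquad
\dot w=\gamma a\sum_i\Delta_i\,\phi'(w\cdot x_i)\,x_i. \tag{1}
$$

At width $N$, $\mathbb E$ is the average over $N$ independently initialized neurons. At infinite width it is an expectation, and (1) is the system in Proposition 4.1 of Graldi et al., with $D^{-1/2}$ absorbed into the inputs. Unless stated otherwise, the width is infinite, $\phi(h)=h$, and each task is trained to convergence.

### 3.1 Metrics

Task $j$ has input matrix $X_j$, labels $y_j$ and loss $\frac12|y_j-f(X_j)|^2$. We assume that some linear function fits each task. For a stream of $T\ge2$ tasks, let $\mathcal L_{k,j}$ be the loss on task $j$ after training on task $k$. The *forgetting curve* is

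$$
\mathrm{CF}(\gamma)=\frac1{T-1}\sum_{j<T}(\mathcal L_{T,j}-\mathcal L_{j,j}).
$$

At convergence $\mathcal L_{j,j}=0$, so CF and the final average loss have the same minimizers $\gamma^\star$.

A stream is *admissible* if $\|X_j\|_{\rm op}\le1$ and $y_j=X_je_0$ for every $j$, where the teacher $e_0$ is a unit vector.

### 3.2 Reduced Dynamics

Write $f(x)=\beta\cdot x$, and let $\Phi=\mathbb E[ww^\top]$ represent the feature kernel. Define $s\in[0,1]$ and $g$ by

$$
\gamma=\frac{2\sqrt s}{1-s},\qquad g(r)=\sqrt{1-s+sr^2}.
$$

**Lemma 3.1.** *For $0<\gamma<\infty$ there is a state $u\in\mathbb R^D$, initially zero, such that*

$$
\beta=g(|u|)\,u,\qquad \Phi=I+\big(\sqrt{1+\gamma^2}-1\big)uu^\top .
$$

*Let $P_j$ project onto the row space of $X_j$, and let $\hat\beta_j=X_j^+y_j$. Training on task $j$ gives*

$$
u^{(j)}=(I-P_j)u^{(j-1)}+\hat\beta_j/g_j,\qquad g_j=g(|u^{(j)}|). \tag{2}
$$

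*For an admissible stream, $u^{(j)}$ is the minimizer over $u^{(j-1)}+\operatorname{range}P_j$ of the energy*

$$
E_s(u)=Q(|u|)-u\cdot e_0,\qquad Q(r)=\int_0^r t\,g(t)\,dt,
$$

*and CF extends continuously to $\gamma\in[0,\infty]$.*

All proofs are in the appendices.

## 4 With Two Tasks, Forgetting Has a Single Valley

**Proposition 4.1.** *For any two tasks, CF is quasi-convex in $\gamma$.*

*Suppose further that $X_1X_1^\top=X_2X_2^\top=I$, that $X_1X_2^\top=\rho I$ with $|\rho|<1$, and that $y_1=y_2=y\ne0$. Define $\lambda\in[0,1)$ and $\kappa>0$ by*

$$
\gamma|y|=\frac{2\sqrt\lambda}{1-\lambda},\qquad \kappa^2=1-\lambda\rho^2+\frac{\lambda}{\kappa^2}.
$$

*Then*

$$
\mathrm{CF}(\gamma)=\tfrac12|y|^2(1-\rho)^2\big((1+\rho)\kappa-1\big)^2 .
$$

*For $0\le\rho<1$, this is strictly increasing in $\gamma$.*

**Remarks.** The second part is the similarity model of Graldi et al. They evaluate its infinite-time forgetting at $\gamma=0$ and leave the correction for future work. Expanding our formula gives

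$$
\mathrm{CF}=\tfrac12|y|^2\rho^2(1-\rho)^2+\tfrac18\gamma^2|y|^4\rho(1-\rho)^3(1+\rho)^2+O(\gamma^4).
$$

In that model, their conclusion that feature learning increases forgetting holds at every $\gamma$.

## 5 With Many Tasks, Only a Ceiling Survives

### 5.1 The Attainable Curves

Define $b(\gamma)$ through a parameter $\omega\in[0,1]$:

$$
b=2-\frac{3\omega^2}{1+\omega+\omega^2},\qquad
\gamma=\frac{2\sqrt{1-\omega^2}}{\omega^2(1+b)}. \tag{3}
$$

It increases strictly from $b(0)=1$ to $b(\infty)=2$.

**Theorem 5.1.** *A function $F:[0,\infty]\to\mathbb R$ is a uniform limit of forgetting curves of admissible streams if and only if it is continuous and*

$$
0\le F(\gamma)\le \tfrac12 b(\gamma)^2\qquad\text{for all }\gamma. \tag{4}
$$

*For each such $F$ and each $\varepsilon\in(0,\frac12]$, accuracy $\varepsilon$ is attained in $\mathbb R^4$ with one unit-norm sample per task. The stream can be chosen so that, for at least a fraction $1-\varepsilon$ of its tasks $j$ and for all finite $\gamma$,*

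$$
\tfrac15\big(\sqrt{1+\gamma^2}-1\big)\le\|\Phi^{(T)}-\Phi^{(j)}\|_{\rm op}\le4\big(\sqrt{1+\gamma^2}-1\big). \tag{5}
$$

**Remarks.** Forgetting can have any number of arbitrarily sharp transitions, in either direction and at any locations. One stream can make the lazy network forget almost maximally while every $\gamma\ge10^{-3}$ forgets almost nothing. Another is almost the worst case for all $\gamma$ at once. By (5), the features in both examples move by the same amount, up to a constant factor.

The proof uses a geometric phase. Suppose the input travels slowly around a small loop near $e_0$. The component of $u$ orthogonal to $e_0$ then rotates by the enclosed area times a rate $\mu$, which decreases strictly from $1$ to $3/4$ as $\gamma$ grows. Composing loops rotates each network by an angle that is a prescribed function of $\gamma$. A projection converts this angle into energy, and a final slow turn converts energy into forgetting.

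**Theorem 5.2.** *There are absolute constants $C,c>0$ with the following properties, for $0<\varepsilon\le1/6$.*

1. *If $F$ satisfies (4) and is $L$-Lipschitz in $s$, with $L\ge1$, then $(L/\varepsilon)^C$ tasks suffice in Theorem 5.1.*
2. *Some $F$ that satisfies (4) and is $1$-Lipschitz in $s$ requires at least $c\,\varepsilon^{-c}$ tasks for accuracy $\varepsilon$, whatever the dimension and sample sizes.*

We have not optimized either exponent.

### 5.2 Finite Training and Other Activations

**Proposition 5.3.** *Fix an admissible stream with one unit-norm sample per task, and let $\mathrm{CF}_{\rm lin}$ be its curve.*

1. *If each task is trained for time $\tau$, the resulting curve converges uniformly to $\mathrm{CF}_{\rm lin}$ as $\tau\to\infty$.*
2. *Replace each sample $(x,y)$ by the mirrored pair $\pm(x,y)/\sqrt2$. The infinite-width ReLU network, with $\phi'(0)=\frac12$, then has forgetting exactly $\mathrm{CF}_{\rm lin}(2\gamma)$.*
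3. *Let $\phi(0)=0$ and $\phi'(0)=1$, with $\phi'$ and $\phi''$ bounded. Multiply inputs and labels by $\delta$, and train each task for time $\tau/\delta^2$. As $\delta\to0$ and then $\tau\to\infty$, $\delta^{-2}\mathrm{CF}\to\mathrm{CF}_{\rm lin}$ uniformly on compact subsets of $(0,\infty)$.*

In particular, the ReLU DMFT can approximate every continuous curve from $[0,\infty]$ to $[0,\frac12]$. We claim no ceiling for nonlinear networks on general data.

## 6 The Optimal $\gamma$ Need Not Transfer Across Widths

We now consider linear networks of finite width $N$.

**Proposition 6.1.** *Fix $0<\gamma<\infty$ and an admissible stream $S$ in $\mathbb R^4$ with one unit-norm sample per task. Let $\mathrm{CF}_S$ be its infinite-width curve. Precede $S$ by one task of $P$ orthonormal inputs, all orthogonal to $\mathbb R^4$ and labelled zero. If $N\to\infty$ with $P/N\to\alpha\in(0,2)$, the forgetting on $S$ converges in probability to*

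$$
\mathrm{CF}_S\!\left(\frac{\gamma}{1-\alpha/4}\right).
$$

The added task has no effect at infinite width. At finite width it rescales the whole curve, so different widths read different parts of it.

**Theorem 6.2.** *Fix distinct $\gamma_1,\dots,\gamma_I\in(0,\infty)$, distinct positive integers $n_1,\dots,n_J$, values $F_{ij}\in[0,\frac12]$, and $\varepsilon>0$. There is a $T$ such that, for every large $n$, some admissible stream of $T$ tasks has the following properties.*

1. *Its dimension and its total number of samples are at most $\varepsilon n$.*
2. *With probability tending to one as $n\to\infty$, for all $i,j$, the network of width $n_jn$ at $\gamma_i$ has forgetting within $\varepsilon$ of $F_{ij}$.*

**Remarks.** On any such tuning grid, the best $\gamma$ at one width can be the worst at twice that width. This can happen even when all widths far exceed the sample count. The result uses the unit-variance readout initialization of (1) and a dimension that grows with $n$.

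## 7 Conclusions

For the infinite-width linear network, two-task forgetting has a single valley, and worst-case forgetting on admissible streams increases with $\gamma$. For long admissible streams, no further restriction on the shape of the curve survives uniform approximation. Transfer of $\gamma^\star$ can also fail once the sample size is a small fixed fraction of the width. An explanation of the regular curves seen on benchmarks must therefore use additional structure, such as short or randomly drawn task sequences.

## Impact Statement

This work is theoretical. It suggests rechecking a transferred value of $\gamma$ on the task stream of interest.

## A Reduced Dynamics and the Ceiling

### A.1 Proof of Lemma 3.1

Put $G=\mathbb E a^2$ and $v=X^\top\Delta$. At every width, (1) gives the closed system

$$
\dot G=2\gamma^2v\cdot\beta,\qquad
\dot\Phi=\gamma^2(v\beta^\top+\beta v^\top),\qquad
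\dot\beta=(GI+\Phi)v. \tag{6}
$$

For later use, allow the initial value $(G,\Phi,\beta)=(\sigma^2,I,0)$. Define $s$ and $\nu$ by $\nu=(1+\sigma^2)/(1-s)$ and $\gamma=\nu\sqrt s$. Substitution shows that (6) is solved by

$$
\beta=gu,\qquad G=\sigma^2+\nu s|u|^2,\qquad \Phi=I+\nu s\,uu^\top,\qquad \dot u=\nu g\,v, \tag{7}
$$

where $g=g(|u|)$. For $\sigma=1$ we have $\nu s=\sqrt{1+\gamma^2}-1$.

During task $j$, the residual lies in the range of $X_j$. It decays exponentially because $GI+\Phi\succeq I$. The component $(I-P_j)u$ is constant, and $gP_ju\to\hat\beta_j$. Since $g\ge\sqrt{1-s}$, the state stays bounded. Every limit point satisfies (2), with

$$
g_j^2=1-s+s|(I-P_j)u^{(j-1)}|^2+s|\hat\beta_j|^2/g_j^2. \tag{8}
$$

This equation has one positive root, so the state converges. The update depends on $(\gamma,\sigma)$ only through $s$. Hence **readout variance $\sigma^2$ at $\gamma$ gives the same converged predictors as variance $1$ at $2\gamma/(1+\sigma^2)$.**

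The energy is strictly convex, with $\nabla E_s=\beta-e_0$. For admissible data, (2) is therefore the condition for a minimum on the stated affine space. The energy is jointly continuous and uniformly coercive for $s\in[0,1]$. Its unique minimizer is thus continuous in $(s,u^{(j-1)})$, including at $s=0$ and $s=1$. ∎

### A.2 Necessity in Theorem 5.1

Energy never increases, so every reachable state has $E_s\le0$. With $r=|u|$ and $u_0=u\cdot e_0$, this means $Q(r)\le u_0\le r$. Hence $r\le R$, where $R$ is the positive root of $Q(R)=R$. Concavity of the square root gives $g(t)\ge1-s+st$, so $Q(2)\ge2$ and $R\le2$. Moreover,

$$
|\beta-e_0|^2=1+g^2r^2-2gu_0\le1+g\,(gr^2-2Q(r))=1+g(r)\int_0^rt^2g'(t)\,dt, \tag{9}
$$

with equality when $E_s=0$. The right side is nondecreasing in $r$. At $r=R$ it equals $b^2$, where $b=g(R)R-1$.

To identify $b$, put $g_0=\sqrt{1-s}$ and $\omega=g_0/g(R)$. Integration gives

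$$
3sQ=g^3-g_0^3,\qquad Q=\frac{r^2(g^2+gg_0+g_0^2)}{3(g+g_0)}.
$$

Thus $Q(R)=R$ reads $1+b=3(1+\omega)/(1+\omega+\omega^2)$. Also $s(1+b)^2=g_0^4(1-\omega^2)/\omega^4$ and $\gamma^2=4s/g_0^4$. These are the equations (3). Both $b$ and $\gamma$ decrease strictly with $\omega$.

Every task loss is at most $\frac12|\beta-e_0|^2\le\frac12b^2$. This bound, nonnegativity and continuity pass to uniform limits. ∎

### A.3 Two Estimates

On $|u|\le2$ we have $|u|/2\le g\le2$. The Hessian $H=gI+suu^\top/g$ of $E_s$ satisfies $gI\preceq H\preceq2gI$, with $H=0$ where $g=0$.

Take $u,u'$ in this ball, and put $d=u-u'$ and $p=\beta(u)-\beta(u')$. Let $\bar g$ be the average of $g$ on the segment between them. The average of $|u|$ there is at least $|d|/4$, so $\bar g\ge|d|/8$. Integrating $H$ gives $p\cdot d\ge\bar g|d|^2$ and $|p|\le2\bar g|d|$. Therefore

$$
p\cdot d\ge\tfrac12|p||d|,\qquad p\cdot d\ge\tfrac18|d|^3. \tag{10}
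$$

## B Two Tasks (Proof of Proposition 4.1)

If $\hat\beta_1=0$, the final predictor is $\hat\beta_2$ and the curve is constant. Otherwise put

$$
n=(I-P_2)\hat\beta_1,\qquad \kappa=g_2/g_1,\qquad \lambda=1-(1-s)/g_1^2 .
$$

By (2), the final predictor is $\kappa n+\hat\beta_2$. So CF is a convex quadratic in $\kappa$.

Equation (8) for $j=1$ gives $\lambda=s|\hat\beta_1|^2/g_1^4$. Hence $\gamma|\hat\beta_1|=2\sqrt\lambda/(1-\lambda)$, and $\lambda$ increases with $\gamma$. For $j=2$ it gives

$$
\kappa^2-1=\lambda\,(A-1+B/\kappa^2),\qquad A=\frac{|n|^2}{|\hat\beta_1|^2},\quad B=\frac{|\hat\beta_2|^2}{|\hat\beta_1|^2}.
$$

If $A+B=1$, then $\kappa\equiv1$. Otherwise the bracket cannot vanish at a solution, so $\kappa$ determines $\lambda$. The continuous map $\lambda\mapsto\kappa$ is then injective, hence monotone. A convex function of a monotone function is quasi-convex.

In the similarity model, $n=\hat\beta_1-\rho\hat\beta_2$, $A=1-\rho^2$ and $B=1$. The final prediction on task 1 is $(\kappa(1-\rho^2)+\rho)y$, which gives the formula. Finally, $\kappa=1+\frac12(1-\rho^2)\lambda+O(\lambda^2)$, so $\kappa$ increases strictly from $1$. This gives monotonicity for $\rho\ge0$. With $\lambda=\gamma^2|y|^2/4+O(\gamma^4)$, it also gives the expansion. ∎

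## C Constructing the Stream

Let $e_0,\dots,e_3$ be orthonormal. "Task $x$" means the single input $x/|x|$, labelled by $e_0$. We call $\beta-e_0$ the *error*. All implied constants in this appendix are absolute, and in particular uniform in $s\in[0,1]$.

### C.1 Slow Turns Almost Preserve Energy

Put $n(\theta)=\cos\theta\,e_0+\sin\theta\,e_1$.

**Lemma C.1.** *Let $M\ge4$ and $h=\pi/(2M)$. Suppose $E_s(u)\le0$ and the error is a nonnegative multiple of $n(\theta)$. Train on the tasks $n(\theta-jh+\pi/2)$ for $j=1,\dots,M$. The final error is a nonnegative multiple of $n(\theta-\pi/2)$, and the energy falls by at most $16/\sqrt M$.*

*Proof.* Consider one step $u\to u'$, with old error $\ell n$ and next direction $n'$. Here $0\le\ell\le2$ and $|n-n'|\le h<\frac12$. The state stays in the plane of $e_0,e_1$ and fits the new task, so the new error is $\ell'n'$. Also $d=u-u'$ is orthogonal to $n'$.

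If $\ell=0$, nothing moves. Otherwise (10), applied to $u$ and $e_0$, gives $n\cdot(u-e_0)\ge\frac12|u-e_0|$. Hence $n'\cdot(u'-e_0)=n'\cdot(u-e_0)>0$. Applying (10) to $u'$ and $e_0$ now gives $\ell'\ge0$.

By convexity, the energy drop is at most $\ell\,n\cdot d\le2h|d|$. By (10),

$$
|d|^3/8\le(\ell n-\ell'n')\cdot d\le2h|d|,
$$

so $|d|\le4\sqrt h$. The total drop is at most $8Mh^{3/2}\le16/\sqrt M$. ∎

### C.2 Small Loops Rotate the State

Write $u=u_0e_0+z$ with $z\perp e_0$. Call $u$ *equatorial* if it fits task $e_0$, that is, if $gu_0=1$. Each $z$ determines one such state. It has $g\ge1$, since $g<1$ would force $u_0>1$ and hence $g\ge1$.

Let $V_s(r)$ be the energy of the equatorial state with $|z|=r$. Then $V_s(0)=E_s(e_0)<0$ and $V_s'(r)=gr$. Let $r_s\le2$ be the zero of $V_s$. Equality in (9) gives $gr_s\ge1$. Thus

$$
r_s\ge\tfrac12,\qquad r\le V_s'(r)\le4\quad\text{for }0\le r\le r_s. \tag{11}
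$$

Define $\mu(s,r)=1/(1+s/g^4)$ at the equatorial state, and put $\mu_s=\mu(s,r_s)$. At $r_s$ we have $Q=u_0=1/g$. With $\zeta=g_0/g$, the identity $3sQ=g^3-g_0^3$ gives $s/g^4=(1-\zeta^3)/3$. Consequently

$$
\mu_s=\frac3{4-\zeta^3},\qquad \gamma^2=\frac{4(1-\zeta^3)}{3\zeta^4}.
$$

So **$s\mapsto\mu_s$ is a decreasing homeomorphism from $[0,1]$ onto $[\frac34,1]$.**

For distinct $i,k\in\{1,2,3\}$, put $\Omega_{ik}=e_ke_i^\top-e_ie_k^\top$.

**Lemma C.2.** *For every integer $m\ge30$ there is a sequence of $4m$ tasks, independent of $s$, that sends each equatorial state with $E_s\le0$ to an equatorial state with*

$$
z'=\exp\!\big(m^{-2}\mu(s,|z|)\,\Omega_{ik}\big)z+O(m^{-3}).
$$

*Proof.* Put $\eta=1/m$. Let $\xi_0=0,\xi_1,\dots,\xi_{4m}=0$ traverse the square with successive vertices $0,\ \eta e_i,\ \eta(e_i+e_k),\ \eta e_k$, in steps of length $\eta^2$. Use the tasks $e_0+\xi_j$ for $j\ge1$.

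A state fits task $e_0+\xi$ exactly when

$$
g(|u|)\,(u_0+z\cdot\xi)=1. \tag{12}
$$

Take $|z|\le2$ and $|\xi|\le1/20$. A solution $u_0$ exists by continuity, and it has $u_0+z\cdot\xi>0$. It also has $u_0>0$. Otherwise $|u_0|\le1/10$, and the left side is at most $3/10$. Where both quantities are positive, the left side has positive derivative in $u_0$. So the solution $u_0=q(z,\xi)$ is unique.

By the implicit function theorem and compactness, the first and second derivatives of $q$ are uniformly bounded. In particular, $\mu=1/(1+sq(z,0)^4)$ is uniformly Lipschitz in $|z|$. Differentiating (12) at $\xi=0$ gives

$$
\nabla_\xi q(z,0)=-\frac{g\,z}{g+su_0^2/g}=-\mu(s,|z|)\,z .
$$

Step $j$ adds $\lambda_j(e_0+\xi_j)$ to the state, where

$$
\lambda_j=q(z_j,\xi_j)-q(z_{j-1},\xi_{j-1}),\qquad z_j-z_{j-1}=\lambda_j\xi_j .
$$

All $|z_j|\le2$, because the energy remains nonpositive. Hence $\lambda_j=O(\eta^2+\eta|\lambda_j|)$. Since $\lambda_j=O(1)$, substituting twice gives $\lambda_j=O(\eta^2)$. It follows that $z_j-z_{j-1}=O(\eta^3)$ and $z_j-z=O(\eta^2)$. Taylor expansion now yields

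$$
\lambda_j=-\mu(s,|z|)\,z\cdot(\xi_j-\xi_{j-1})+O(\eta^3).
$$

Multiply by $\xi_j$ and sum over the $4/\eta$ steps:

$$
z'-z=-\mu(s,|z|)\Big(\oint\xi\,d\xi^\top\Big)z+O(\eta^3)=\eta^2\mu(s,|z|)\,\Omega_{ik}z+O(\eta^3).
$$

The last task is $e_0$, so the final state is equatorial. ∎

### C.3 Composing Rotations

A *word* is a product of factors $\exp(\mu\tau_l\Omega_l)$, $l=1,\dots,K$, where $\tau_l\ge0$ and $\Omega_l\in\{\pm\Omega_{12},\pm\Omega_{23}\}$ do not depend on $\mu$. Its length is $\Lambda=\sum_l\tau_l$.

**Lemma C.3** (after Pryor and Khaneja). *For every continuous $\theta:[\frac34,1]\to[0,\frac\pi2]$ and $\delta\in(0,1)$, some word equals $\exp(\theta(\mu)\Omega_{12})+O(\delta)$ uniformly in $\mu$. If $\theta$ is Hölder with a fixed exponent, then $K$ and $\Lambda$ are polynomially bounded in $1/\delta$ and the Hölder constant.*

*Proof.* Extend $\theta(\mu)/\mu$ by a constant to $[0,1]$, and then evenly with period $2$. By Fejér's theorem, some Fejér mean $\sum_{k=0}^dc_k\cos(\pi k\mu)$ approximates it within $\delta$. Its coefficients are $O(1)$. For Hölder exponent $a<1$, the error is $O(d^{-a})$ times the Hölder norm, so $d$ is polynomially bounded.

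We have $e^{t\Omega_{23}}\Omega_{12}e^{-t\Omega_{23}}=\cos t\,\Omega_{12}+\sin t\,\Omega_{13}$. Using this at $t=\pm\pi k\mu$, the sine terms cancel to first order in

$$
U_{k,c}=e^{\pi k\mu\Omega_{23}}\,e^{c\mu\Omega_{12}/2}\,e^{-2\pi k\mu\Omega_{23}}\,e^{c\mu\Omega_{12}/2}\,e^{\pi k\mu\Omega_{23}}
=e^{c\mu\cos(\pi k\mu)\Omega_{12}}+O(c^2).
$$

Take $n=\lceil(d+1)/\delta\rceil$ and the word $\prod_{k=0}^d(U_{k,c_k/n})^n$. Errors add in products of orthogonal matrices, so the total error is $O(\delta)$. Here $K=5n(d+1)$ and $\Lambda=O(n(d+1)^2)$. ∎

### C.4 Sufficiency in Theorem 5.1

Replace $F$ by $\tilde F=\max(F,\varepsilon)$, which still satisfies (4).

For $0\le\ell\le b$, let $W_s(\ell)$ be the energy of the state with error $\ell e_0$. Then $W_s(0)=V_s(0)$ and $W_s(b)=0$. Since $H\preceq4I$,

$$
W_s'(\ell)\ge\ell/4. \tag{13}
$$

Define $\varrho_s\in[0,r_s]$ and $\theta$ by

$$
V_s(\varrho_s)=W_s\big(\sqrt{2\tilde F}\big),\qquad \theta(\mu_s)=\arccos(\varrho_s/r_s).
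$$

The function $\theta$ is continuous. By (11) and (13), $4\varrho_s\ge\tilde F/4$, so $\varrho_s\ge\varepsilon/16$. Let $\delta$ be a sufficiently small absolute multiple of $\varepsilon$, and take the word from Lemma C.3. The stream has five stages.

**Stage 1: reach the equator.** The initial error is $-e_0=n(\pi)$. Apply Lemma C.1. The resulting state is equatorial, with $z=re_1$ and $r\ge0$. By (11), $0\le r_s-r=O(M^{-1/2})$.

**Stage 2: repeat task $e_0$.** This does not change the state. The number of repetitions is fixed below.

**Stage 3: run the word.** In the order in which the factors act, replace factor $l$ by $\lfloor\tau_lm^2\rfloor$ loops from Lemma C.2. Negative signs are covered by $-\Omega_{ik}=\Omega_{ki}$.

There are at most $\Lambda m^2$ loops, and each changes $|z|$ by $O(m^{-3})$. So throughout this stage,

$$
|\mu(s,|z|)-\mu_s|=O\big(M^{-1/2}+\Lambda/m\big).
$$

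Compare each loop with the rotation $\exp(m^{-2}\mu_s\Omega_l)$. These rotations are isometries, so the errors add. Including the initial error and the rounding, the stage ends with

$$
z=r_s(\cos\theta\,e_1+\sin\theta\,e_2)+O\Big(\delta+\frac{1+\Lambda}{\sqrt M}+\frac{(1+\Lambda)^2}{m}+\frac K{m^2}\Big).
$$

Choose $M$ and $m$, polynomial in $K,\Lambda,1/\delta$, so that the error is $O(\delta)$. Then $r'=z\cdot e_1=\varrho_s+O(\delta)$ lies in $[0,r_s]$.

**Stage 4: project.** Train on tasks $e_2,e_3,e_0$. By (2), the first two erase the corresponding coordinates. The third makes the state equatorial, with $z=r'e_1$. Its error is $gr'e_1$, and its energy is $V_s(\varrho_s)+O(\delta)$.

**Stage 5: turn to the teacher's axis.** Apply Lemma C.1 from angle $\pi/2$. The final error is $\ell e_0$, with $0\le\ell\le b$ and

$$
W_s(\ell)=W_s\big(\sqrt{2\tilde F}\big)+O(\delta).
$$

By (13), $\ell^2/2=\tilde F+O(\delta)$.

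Every task of Stage 2 has final loss $\ell^2/2$. The other $T_0$ tasks have final losses in $[0,2]$. With at least $2T_0/\varepsilon$ repetitions, we obtain $|\mathrm{CF}-F|\le3\varepsilon$ for every $s$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the stated accuracy. No task depends on $s$.

It remains to prove (5). During Stage 2, $(u\cdot e_1)^2=r^2\ge\frac15$. The final state $u'$ lies on the $e_0$ axis, and both states have norm at most $2$. Hence $\frac15\le\|uu^\top-u'u'^\top\|_{\rm op}\le4$, and Lemma 3.1 gives (5). ∎

## D The Number of Tasks (Proof of Theorem 5.2)

**Upper bound.** The map $\mu_s\mapsto s$ is continuous and semialgebraic. So is the map $(s,\tilde F)\mapsto\varrho_s/r_s$ on the compact region (4). A continuous semialgebraic function on a compact set is Hölder, by the Łojasiewicz inequality (Bochnak et al., 1998, §2.6). The function $\arccos$ is also Hölder. Thus $\theta$ has an absolute Hölder exponent and constant $O(L)$. Lemma C.3 and Appendix C.4 then bound $K,\Lambda,M,m$ and $T$ polynomially in $L/\varepsilon$.

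**Lower bound.** By (2), $u^{(j)}$ is a linear combination of $1/g_1,\dots,1/g_j$ with vector coefficients independent of $s$. So the middle term of (8) is $s$ times a quadratic form in the earlier $1/g_i$. Also, CF is a quadratic polynomial in the ratios $g_T/g_i$. The whole curve is therefore determined by $O(T^3)$ real coefficients.

Fix $s<1$ and a threshold. The condition that CF exceeds the threshold is an existential formula in these coefficients. It has $2T$ quantified variables, namely the $g_j>0$ and their reciprocals, and $O(T)$ polynomials of bounded degree. We use two standard bounds (Basu et al., 2006, Chapters 14 and 7):

- Quantifier elimination turns such a formula into a Boolean combination of signs of $2^{\mathrm{poly}(T)}$ polynomials of degree $2^{\mathrm{poly}(T)}$.
- Any $p$ polynomials of degree at most $d$ in $n$ variables have at most $(O(pd))^n$ sign patterns.

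At $k$ fixed values of $s$, streams of at most $T$ tasks therefore produce at most $(2k)^{\mathrm{poly}(T)}$ threshold patterns.

Take $k=\lfloor1/(3\varepsilon)\rfloor$ points of $[0,1)$ spaced $3\varepsilon$ apart. Every assignment of the values $0$ and $3\varepsilon$ extends to a $1$-Lipschitz function with values in $[0,\frac12]$. Approximating all of these within $\varepsilon$ requires $2^k$ patterns at threshold $3\varepsilon/2$. Hence $k\le\mathrm{poly}(T)\log(2k)$, which proves the claim. ∎

## E Extensions (Proof of Proposition 5.3)

**Part 1.** By (7), $\dot E_s=-\nu g\Delta^2\le0$, so the bounds of Appendix A apply during training. Since $GI+\Phi\succeq2I$, the residual after time $\tau$ is at most $2e^{-2\tau}$. The state lies on the same line as the converged update. By (10), it is within $4e^{-\tau}$ of that update. Each update is uniformly continuous on the compact set $\{(s,u):E_s(u)\le0\}$. Induction over the finitely many tasks proves the claim.

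**Part 2.** For the current pair, put

$$
\tilde x=\frac x{\sqrt2},\qquad h=w\cdot\tilde x,\qquad
k=\frac{\mathbb E[a|h|]}{2\gamma},\qquad
\tilde\Delta=\frac y{\sqrt2}-\frac{\mathbb E[ah]}{2\gamma}.
$$

The two residuals are $\pm\tilde\Delta-k$, and (1) becomes

$$
\dot a=\gamma(\tilde\Delta h-k|h|),\qquad \dot w=\gamma a(\tilde\Delta-k\operatorname{sign}h)\,\tilde x .
$$

If $k=0$, this is the linear flow at $2\gamma$, slowed by a factor of four and with the same loss. A linear flow keeps $(a,w)$ centered Gaussian. So $\mathbb E[a|w\cdot x'|]=0$ for every $x'$, and we have a solution with the claimed forgetting.

For uniqueness, take any solution on a bounded time interval. Compare each neuron with the flow driven by the same $\tilde\Delta$ but with $k$ deleted. Their distance is at most $C|(a,w)(0)|\int_0^t|k|$. The comparison flow has $\mathbb E[a|h|]=0$, so $|k(t)|\le C'\int_0^t|k|$. Grönwall's inequality gives $k=0$.

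**Part 3.** After rescaling time and outputs, the dynamics are (1) with $\phi_\delta(h)=\phi(\delta h)/\delta$. This function satisfies

$$
|\phi_\delta(h)|\le C|h|,\quad |\phi_\delta'|\le C,\quad |\phi_\delta(h)-h|\le C\delta h^2,\quad |\phi_\delta'(h)-1|\le C\delta|h| .
$$

Fix $\tau$ and a compact range of positive $\gamma$. The loss does not increase within a task. Induction over tasks and Grönwall's inequality therefore bound the residuals and give $|(a,w)(t)|\le C'|(a,w)(0)|$, uniformly in $\delta$. Gaussian moments are finite, so $(G,\Phi,\mathbb E[aw]/\gamma)$ satisfies (6) up to $O(\delta)$. The outputs also differ from the linear ones by $O(\delta)$. Another application of Grönwall's inequality gives convergence to the linear flow, and Part 1 finishes the proof. ∎

## F Finite Width

### F.1 Proof of Proposition 6.1

Let $a\in\mathbb R^N$ be the readout, with initial value $a_0$. Let $A\in\mathbb R^{N\times P}$ contain the weights on the added inputs. During the added task, the other weights are fixed and

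$$
\dot a=-AA^\top a/N,\qquad \dot A=-aa^\top A/N .
$$

The matrix $B=(AA^\top-aa^\top)/N$ is conserved. With $G=|a|^2/N$, we have $\dot a=-(B+GI)a$, whose solution is

$$
a(t)=e^{-Bt}a_0\Big(1+\frac2N\int_0^t|e^{-B\tau}a_0|^2\,d\tau\Big)^{-1/2}. \tag{14}
$$

Put $\Sigma=A_0A_0^\top/N$ and $h_N(\lambda)=a_0^\top(\Sigma+\lambda I)^{-1}a_0/N$ for $\lambda>0$. Conditionally on $\Sigma$, this has mean $N^{-1}\operatorname{tr}(\Sigma+\lambda I)^{-1}$ and variance at most $2/(N\lambda^2)$. By the Marchenko–Pastur theorem, it converges in probability to the positive solution $h(\lambda)$ of

$$
1=\lambda h+\frac{\alpha h}{1+h}.
$$

Both $h_N$ and $h$ decrease strictly, and $h(1-\alpha/2)=1$. So with probability tending to one, $h_N=1$ has a root $\lambda_N$, and $\lambda_N\to1-\alpha/2$ in probability.

The vector $(\Sigma+\lambda_NI)^{-1}a_0$ is an eigenvector of $B$ with eigenvalue $-\lambda_N$, and it is not orthogonal to $a_0$. There is no other negative eigenvalue, because $B$ is a rank-one perturbation of $\Sigma\succeq0$. Equation (14) then gives $G(t)\to\lambda_N$. Since $G$ is nonincreasing with a positive limit, the residual decays exponentially and the weights converge.

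The resulting readout is independent of the weights on $\mathbb R^4$. Hence the moments restricted to $\mathbb R^4$ satisfy

$$
(G,\Phi,\beta)\to(1-\alpha/2,\ I,\ 0)\quad\text{in probability}.
$$

We must also check that training to convergence on $S$ is continuous in these moments. On one sample, (6) is an autonomous linear system in the variable $\tau=\int\Delta\,dt$. Along it, $d(\beta\cdot x)/d\tau=G+x^\top\Phi x>0$. Training ends at the unique $\tau$ for which $\beta\cdot x=y$. By the implicit function theorem, this endpoint is continuous near the limiting moments.

Thus the forgetting on $S$ converges to that of the infinite-width network with $\sigma^2=1-\alpha/2$. By Appendix A.1, its effective parameter is $2\gamma/(1+\sigma^2)=\gamma/(1-\alpha/4)$. ∎

### F.2 Proof of Theorem 6.2

Choose $0<\alpha<\min(\varepsilon/2,1)$ so that the numbers

$$
\gamma_{ij}=\frac{\gamma_i}{1-\alpha/(4n_j)}
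$$

are distinct. Each possible coincidence is a nontrivial affine equation in $\alpha$, so only finitely many values are excluded.

Choose a continuous $F:[0,\infty]\to[0,\frac12]$ with $F(\gamma_{ij})=F_{ij}$. Let $S$ approximate it within $\varepsilon/3$, as in Theorem 5.1. Precede $S$ by the task of Proposition 6.1, with $P=\lfloor\alpha n\rfloor$. At width $n_jn$ and parameter $\gamma_i$, the forgetting on $S$ converges in probability to $\mathrm{CF}_S(\gamma_{ij})$.

It remains to count the added task in the average. Its final loss is at most $\|A\|_{\rm op}^2\,G/(2N\gamma_i^2)$. By conservation of $B$, $\|A\|_{\rm op}^2/N\le\|\Sigma\|_{\rm op}+\lambda_N$. This is at most $10$ with probability tending to one, by the standard Gaussian estimate $\|A_0\|_{\rm op}\le\sqrt N+\sqrt P+o(\sqrt N)$. By (7), the limiting final value of $G$ is at most $1+4\gamma_i$.

This loss is therefore bounded independently of $S$. Adding enough repetitions in Stage 2 makes its effect on the average smaller than $\varepsilon/3$. The resulting $T$ does not depend on $n$. The dimension $P+4$ and the sample count $P+T-1$ are at most $\varepsilon n$ for large $n$. A union bound over the finitely many pairs $(i,j)$ completes the proof. ∎
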